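# Revenue Sharing for AI Overviews: Tight Profit Guarantees for Any Number of Creator Types

Claude

*Autonomous unpublished manuscript*

## Abstract

AI Overviews draw attention away from the creators whose pages they summarize. Wu, Tang, Liu, Xu and Yao model the resulting competition as a complete-information contest, and design citations and compensation for one or two cost types. We give tight worst-case guarantees for any number of types. Our mechanism cites pages in rank order and lets each creator keep half of the marginal value of her page. Suppose that marginal costs are convex and start at zero, and that a click is worth at least as much to the search engine as to the creator. Then the mechanism earns at least half of the first-best profit in every mixed equilibrium, without knowledge of the costs. If overview quality is concave rather than linear in effort, one price must be calibrated to equilibrium average effort. No cost-independent mechanism guarantees more than half on all instances. For power costs and sufficiently valuable clicks, we find the best share, and prove it exactly optimal when cost parameters are widely spaced. We also show that flat compensation can lose an unbounded factor, which refutes the structure theorem and the conjecture of Wu et al.

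## 1 Introduction

An AI Overview takes clicks from the pages on which it is built. If creators respond by investing less, both the pages and the overview deteriorate. Wu et al. [1] formalize this tension. Creators choose costly effort, pages are ranked by effort, and the traffic of a page is its effort times the position bias of its rank. The search engine can restore incentives by citing pages in the overview and by paying for effort.

Their design results rest on an explicit description of the mixed equilibrium, which they develop for one or two cost types. With three creators they already find six equilibrium regimes, with atoms and gaps. Their compensation must also be tuned to the creators' costs, which the engine does not observe. We therefore ask:

*How much long-term profit can a search engine guarantee with arbitrarily many creator types and unknown costs, and which mechanism attains it?*

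Two losses stand in the way. Take quadratic costs. A creator with no rival keeps an information rent, which limits the guarantee to half of the first best [2]. A crowd of identical creators competing for one position keeps no rent but duplicates effort, which again limits the engine to half. A heterogeneous population suffers both losses, and mixed strategies also put creators in the wrong ranks. Our main result is that, under proportional revenue sharing, all these losses together still cost at most half.

Let $\alpha$ be the engine's value for a click relative to the creator's. Our contributions have three aspects.

(a) **Design.** For convex marginal costs and $\alpha\ge1$, the equal split guarantees half of the first best. For costs $x^\beta$ and $\alpha\ge\beta-1$, the share $1/\beta$ guarantees
$$\rho_\beta=\min\{\beta^{-1/(\beta-1)},\ 1-1/\beta\}.$$
With nonlinear overview quality, both results require a calibrated price (Theorem 4.4). The two terms of $\rho_\beta$ are exactly the limits imposed by rent and by duplication (Theorem 4.5).

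(b) **Technical.** We bound the distribution of the $k$-th highest effort in every equilibrium, for any nonincreasing rewards and any cost parameters. The bound has only two free parameters and requires no equilibrium computation (Theorem 4.1).

(c) **Conceptual.** Compensation should follow traffic. The flat compensation recommended in [1] can earn an arbitrarily small fraction of what the equal split earns (Proposition 4.7). On the click data of [1], with identical quadratic costs, linear overview quality and $\alpha\ge1$, the equal split earns at least 95% of the best profit attainable with independent, identically distributed efforts.

## 2 Related Works

**Content Creator Competition.** The model is due to [1]. Symmetric competition in recommender systems is studied in [3, 4], and Section 5 uses the quantile reformulation of [4, 1]. Recent work considers learning dynamics under attribution rules [5], quality spillovers [6], and the use of exposure and payments to screen creators [7].

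**Contest Design.** Asymmetric complete-information contests have been analyzed for identical prizes [8], including effort-dependent ones [9], and for arithmetic [10], quadratic or geometric [11] prize sequences. We allow arbitrary nonincreasing rewards, and bound equilibria instead of constructing them. Our comparison of the top $k$ creators with the rest follows Siegel's threshold argument [8]. Imitating a rival's highest effort is a standard device, also used in [1]. Our conditioning step is an elementary case of the van den Berg–Kesten inequality [12]. Chawla, Hartline and Sivan [13] bound the loss from duplicated effort in symmetric Bayesian contests.

**Robust Contracts.** Hurwicz and Shapiro [2] show that a fifty-fifty split maximizes the worst-case ratio to the first best for one worker with unknown quadratic cost. The single-creator quadratic case of our results is essentially theirs. Linear contracts are also robust under other criteria and in teams [14, 15]. What is new here is that the ratio survives an arbitrary asymmetric contest for ranks.

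## 3 Model

**Web page creation.** Creator $i\in[n]$ chooses effort $x_i\ge0$ at cost $\gamma_i g(x_i)$, where $0<\gamma_1\le\dots\le\gamma_n$. The function $g$ is continuously differentiable and strictly convex, with $g(0)=g'(0)=0$ and $g'(x)\to\infty$. *Marginal costs are convex* if $g'$ is convex. Examples are $x^\beta$ with $\beta\ge2$, $e^x-1-x$, and their positive combinations.

Pages are ranked by effort, with ties broken uniformly. At rank $k$, effort $x$ brings $xp_k$ clicks, each worth $1$ to the creator, and compensation $xc_k$. With *rewards* $v=p+c$, her utility is $xv_k-\gamma_i g(x)$. Creators know one another's costs and play a mixed Nash equilibrium (MNE). We write $X_i$ for the random efforts, $X_{(k)}$ for the $k$-th highest, and $\bar x_k=\mathbb E X_{(k)}$.

**Search engine's mechanisms.** The organic position biases are $p^C_1\ge\dots\ge p^C_n\ge0$, with $p_1^C>0$. The citation slots have biases $q_1\ge\dots\ge q_n\ge0$, where absent slots have bias zero. Slot $j$ cites rank $k$ with probability $r_{jk}$, and no page is cited twice. Thus $p_k=p_k^C+\sum_j r_{jk}q_j$. A *rank-based mechanism* is a pair $(p,c)$ of this form with $c\ge0$ and both vectors nonincreasing.

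Citing in rank order gives $p^*=p^C+q$. Every feasible $p$ satisfies
$$\sum_{k\le K}p_k\le\sum_{k\le K}p_k^*\qquad\text{for all }K.\tag{1}$$

**Search engine's objective.** The overview has position bias $p_0\ge0$ and quality $h(\mu)$, where $\mu=\sum_k\omega_k\bar x_k$. The weights $\omega_1\ge\dots\ge\omega_n\ge0$ sum to one. The function $h\ge0$ is continuous, nondecreasing and concave on $[0,\infty)$, and differentiable on $(0,\infty)$. With $\alpha>0$ and $H=\alpha p_0h$, the engine maximizes its profit
$$W=\sum_k(\alpha p_k-c_k)\bar x_k+H(\mu).\tag{2}$$

**Benchmark.** The first-best profit is
$$\mathrm{OPT}=\max_{y_1\ge\dots\ge y_n\ge0}\ (1+\alpha)\,p^*\!\cdot y+H(\omega\cdot y)-\sum_k\gamma_kg(y_k).$$
A *general mechanism* may use messages, randomization, any assignment of ranks and slots, and transfers of either sign, provided that each creator can secure utility zero. Its profit is at most the joint surplus of the engine and the creators. By rearrangement and Jensen's inequality, this surplus is at most the objective above at $y=\bar x$. Hence $\mathrm{OPT}$ bounds the profit of every general mechanism, even one that knows all costs.

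**Remark 3.1.** Wu et al. take $\omega_k=1/n$. General weights also cover overviews built from the top $K$ sources. They restrict effort to $[0,1]$ and assume that effort $1$ is unprofitable. Under that assumption, removing the cap leaves the equilibria unchanged and can only raise the benchmark.

## 4 Mechanisms for Any Number of Creator Types

### 4.1 Equilibrium Properties

Let $A(x)=g(x)/x$, with $A(0)=0$, and let $\psi(x)=xg'(x)-g(x)$. Both functions are nonnegative and increasing. For power costs $g(x)=x^\beta$, put $\theta=1/(\beta-1)$. Proofs for this subsection are in Appendix A.

**Theorem 4.1.** *Let $v_1\ge\dots\ge v_n\ge0$. For every MNE and every $k$ with $v_k>0$, there are numbers $0\le a\le z$, with $z>0$, such that:*

1. *$X_{(k)}\ge a$ almost surely;*
2. *$\Pr[X_{(k)}\le x]\le A(x)/A(z)$ for $a\le x<z$;*
3. *$\gamma_k\,(g(z)+\psi(a))\ge v_kz$.*

The idea is to separate the $k$ creators whose supports start highest from the remaining challengers. Challengers must be deterred from entering the top $k$, which pushes $X_{(k)}$ toward a level $z$. If $z$ is small, the leaders earn large rents. Because rewards multiply effort, a large rent forces a high minimum effort $a$. Part 3 expresses this trade-off, and minimizing over $(a,z)$ gives a bound at each rank.

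**Theorem 4.2.** *In every MNE and for every $k$ with $v_k>0$:*

1. *if marginal costs are convex, then $\bar x_k\ge y-\gamma_kg(y)/(2v_k)$ for all $y\ge0$;*
2. *if $g(x)=x^\beta$ with $\beta>1$, then $\bar x_k\ge\rho_\beta\,(v_k/\gamma_k)^\theta$.*

For $\beta\ge2$, the second bound equals the effort that creator $k$ would choose if rank $k$ were reserved for her. Competition then never lowers expected effort at any rank.

### 4.2 Profit-Maximizing Mechanisms

Proofs for the rest of this section are in Appendix B.

**Definition 4.3 (proportional sharing).** Given a price $\lambda\ge0$, let $V_k=(1+\alpha)p_k^*+\lambda\omega_k$. For a share $s\in[1/(1+\alpha),1)$, the mechanism $\mathrm{PS}(s)$ cites in rank order and sets $v_k=sV_k$. Its compensation is
$$c_k=(s(1+\alpha)-1)\,p_k^*+s\lambda\omega_k .$$
A *steady state* is a price $\lambda$ together with an MNE at that price such that $\lambda=H'(\mu)$. We call $\mathrm{PS}(1/2)$ the *equal split*.

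The vector $c$ is nonnegative and nonincreasing, so $\mathrm{PS}(s)$ is a rank-based mechanism. It pays a fixed rate per click and a royalty for contributing to the overview. If $h$ is linear, then $\lambda$ is a known constant and every MNE at that price is a steady state. Otherwise the engine must match $\lambda$ to long-run average effort, which is observable, and creators take $\lambda$ as given.

**Theorem 4.4 (main theorem).** *Consider any number of creators, any cost parameters and any position biases. In each case below a steady state exists, and the bound holds in every steady state.*

1. *If marginal costs are convex and $s\ge\max\{1/2,1/(1+\alpha)\}$, then $\mathrm{PS}(s)$ earns $W\ge(1-s)\,\mathrm{OPT}$. In particular, for $\alpha\ge1$ the equal split earns $W\ge\mathrm{OPT}/2$.*
2. *If $g(x)=x^\beta$ with $\beta>1$, and $\alpha\ge\beta-1$, then $\mathrm{PS}(1/\beta)$ earns $W\ge\rho_\beta\,\mathrm{OPT}$.*

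The next theorem gives matching limits for general mechanisms.

**Theorem 4.5.** *Let $g(x)=x^\beta$ with $\beta>1$, and let $h(\mu)=\mu$.*

1. *(Rent.) Let $n=1$ and $\gamma_0>0$. If a general mechanism that does not depend on $\gamma_1$ earns at least $\rho\,\mathrm{OPT}$ for every $\gamma_1\ge\gamma_0$, then $\rho\le\beta^{-\theta}$.*
2. *(Duplication.) Let the $n$ creators be identical, with $p^*=(1,0,\dots,0)$ and $p_0=0$. In any general mechanism, even one that knows the costs, an equilibrium with independent, identically distributed efforts earns at most $\frac{n(\beta-1)}{n\beta-1}\,\mathrm{OPT}$. This ratio tends to $1-1/\beta$ as $n\to\infty$.*

For $\beta\ge2$, therefore, no cost-independent mechanism guarantees more than $\rho_\beta$ on all instances. For $\beta\le2$, no mechanism does so if it admits such a symmetric equilibrium for identical creators. At $\beta=2$ both limits equal $1/2$, so the equal split is optimal for convex marginal costs in both senses. Some restriction on the mechanism is needed, since an engine that knows the costs and can contract with each creator individually obtains $\mathrm{OPT}$.

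On an open set of cost profiles with $n$ distinct types, proportional sharing also solves the joint citation and compensation problem of [1] exactly.

**Theorem 4.6.** *Let $g(x)=x^\beta$ with $\beta>1$, let $\alpha\ge\beta-1$, and suppose that $\gamma_{k+1}>\beta\gamma_k$ for all $k<n$. Then $\mathrm{PS}(1/\beta)$, at its steady-state price, is the unique rank-based mechanism that maximizes (2). If $h(\mu)=\mu$, its profit is $\beta^{-\theta}\,\mathrm{OPT}$.*

### 4.3 Flat Compensation

Theorem 4.2 of [1] asserts that some optimal compensation for identical creators has $c_1=\dots=c_{n-1}$. For two types, with $n_H$ high-ability creators, their Proposition 5.3 (separated supports) and Conjecture 5.6 (overlapping supports) include the conclusion $c_1=\dots=c_{n_H-1}$. These statements carry side conditions of the form $c_k\le\alpha p_k$. We read them as constraints on $c$, as their proof does.

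**Proposition 4.7.** *Let $g(x)=x^2$, $h(\mu)=\mu$, $\omega_k=1/n$, $p_0=1/2$, $p_k^*=2^{-k}+1/(2n)$ and $\alpha\ge1$. Suppose that $\gamma_1=\dots=\gamma_K$. Every rank-based mechanism with $c_1=\dots=c_K$ earns at most $64/\alpha+64/K$ times the profit of the equal split, whichever equilibria are played. The equal split satisfies $c_k\le\alpha p_k^*$ for every $k$.*

Taking $\alpha$ and $K$ large, with $K=n-1$ or $K=n_H-1$, refutes all three statements. Appendix B.4 checks that both two-type regimes occur. The proof in [1] shows concavity on the cone of ordered compensation vectors and then treats the symmetric extension as concave. Concavity on each cone does not imply concavity across cones, so Schur-concavity does not follow.

### 4.4 Private Costs

A constant guarantee remains when creators do not know one another's costs.

**Proposition 4.8.** *Let marginal costs be convex, $\alpha\ge1$ and $h(\mu)=\mu$. Suppose that the cost parameters are independent, privately known and bounded away from zero. Every Bayes–Nash equilibrium of the equal split earns at least $\mathbb E[\mathrm{OPT}]/4$.*

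## 5 Evaluation on Click Data

The worst-case bound can be conservative. Let $g(x)=x^2$, $h(\mu)=\mu$, $\alpha\ge1$ and $\gamma_i\equiv\gamma$. Let $v$ be the equal-split rewards, with mean $\bar v$ and $v_1>v_n$. Define
$$B(t)=\sum_k\binom{n-1}{k-1}t^{n-k}(1-t)^{k-1}v_k,\qquad Q(t)=\frac{B(t)+\sqrt{B(t)^2-v_n^2}}{2\gamma}.$$
If all rivals use the quantile function $Q$, each effort in its range yields $v_n^2/(4\gamma)$, and other efforts yield less. This is therefore an equilibrium. Its profit is
$$W=n\int_0^1BQ\,dt\ \ge\ \frac n\gamma\Big(\int_0^1B^2\,dt-\frac{v_n^2}2\Big).\tag{3}$$
Any general mechanism inducing independent efforts with a common quantile function $\tilde Q$ earns at most $n\int(2B\tilde Q-\gamma\tilde Q^2)\le\frac n\gamma\int B^2$. Since $\int B^2\ge\bar v^2$, the equal split obtains at least a fraction $1-v_n^2/(2\bar v^2)$ of this bound.

The estimates in Tables 1 and 2 of [1] give $n=10$, $p_0=0.9888$ and
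$$p^*=(1.2090,\,.8745,\,.6528,\,.4689,\,.1605,\,.1273,\,.1203,\,.0787,\,.0762,\,.0529).$$
With uniform weights, $v_n/\bar v<0.316$ for every $\alpha\ge1$, so the fraction exceeds 95%.

For $\alpha=5$ and $\gamma=1$, we have $\int B>1.393$ and $\int(2t-1)B>0.543$. Bessel's inequality gives $\int B^2>1.393^2+3(0.543)^2$, and (3) gives $W>27.4$. For the same $\alpha$, $g$ and $h$, [1] reports a profit of $21.875$ for its Uniform-But-Last mechanism.

## 6 Conclusion and Discussion

Under convex marginal costs and $\alpha\ge1$, citing in rank order and splitting value equally attains the best worst-case profit ratio for any number of creator types. The engine needs neither bids nor cost estimates.

Three questions remain open here. We do not determine the exact optimum for known, closely spaced costs. For power costs with $\alpha<\beta-1$, the share $1/\beta$ may require charging creators, and we do not determine the best ratio with nonnegative compensation. With private costs, we only place the best cost-independent guarantee between $1/4$ and $1/2$.

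## A Omitted Proofs in Section 4.1

### A.1 Basic Properties

Fix an MNE with utilities $u_i\ge0$. Large efforts give negative utility, so supports are compact. Let $a_i$ and $z_i$ be the smallest and largest points in creator $i$'s support. Let $N_i(x)$ count her rivals with effort strictly above $x$, and let $N_i^{\ge}(x)$ count those with effort at least $x$. Put
$$R_i(x)=\mathbb E\,v_{1+N_i(x)}.$$
This is her expected reward if she wins all ties. It is nondecreasing and right-continuous.

**Lemma A.1.**

(a) *$xR_i(x)-\gamma_ig(x)\le u_i$ for all $x\ge0$, with equality on the support of $X_i$.*

(b) *$R_i(a_i)\le\gamma_ig'(a_i)$, and hence $u_i\le\gamma_i\psi(a_i)$.*

(c) *$u_i\ge u_j+(\gamma_j-\gamma_i)g(z_j)$ for $i\ne j$.*

(d) *If $X_i$ has an atom at $x>0$, then $R_i(x)=\mathbb E\,v_{1+N_i^\ge(x)}$.*

*Proof.* (a) Deviating to $x+\varepsilon$ and letting $\varepsilon\downarrow0$ gives the inequality. The actual utility at $x$ is at most the left side, so equality holds almost surely at $x=X_i$. The left side is upper semicontinuous. The set where equality holds is therefore closed and contains the support.

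(b) By (a) and monotonicity of $R_i$, the point $a_i$ maximizes $xR_i(a_i)-\gamma_ig(x)$ over $x\ge a_i$. Take the right derivative.

(c) Since $X_j\le z_j$, we have $N_i(z_j)\le N_j(z_j)$ and $R_i(z_j)\ge R_j(z_j)$. Apply (a) to both creators at $z_j$.

(d) The actual utility at the atom equals $u_i=xR_i(x)-\gamma_ig(x)$. So tie-breaking almost surely does not lower her reward. Given the efforts, she is placed last among the tied creators with probability at least $1/n$. Thus $v_{1+N_i(x)}=v_{1+N_i^\ge(x)}$ almost surely. ∎

### A.2 Proof of Theorem 4.1

Order the creators by decreasing $a_i$. Among those with equal $a_i$, put first those with no atom there. Let $T$ consist of the first $k$ creators, and let $a=\min_{i\in T}a_i$. Part 1 is immediate. Write $G(x)=\Pr[X_{(k)}\le x]$.

In Steps 1–3, fix $j\notin T$. Let $M(x)$ count the creators outside $T\cup\{j\}$ with effort above $x$, and put
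$$w=\mathbb E\,v_{k+1+M(a_j)}\le v_k .$$

**Step 1: $u_j=a_jw-\gamma_jg(a_j)$.**

If $a_j=0$, this follows from Lemma A.1(a). Otherwise it suffices to show that $R_j(a_j)=w$. Almost surely,
$$N_j(a_j)\le k+M(a_j)\le N_j^\ge(a_j).$$
If $j$ has an atom at $a_j$, apply Lemma A.1(d). If she does not, our ordering ensures that every member of $T$ almost surely exceeds $a_j$. The first inequality is then an equality.

**Step 2: $R_j(x)\ge w+(v_k-w)G(x)$ for $x\ge a_j$.**

Reveal the rivals' efforts in a fixed order, beginning with $T$. Stop when $k$ efforts above $x$ have been found. If this never happens, then $v_{1+N_j(x)}\ge v_k$.

If it does happen, all of $T$ has been revealed, and $N_j(x)-k$ counts the unrevealed efforts above $x$. These efforts are independent of the history and belong to creators outside $T\cup\{j\}$. Given the history, their count is stochastically at most $M(x)$, and hence at most $M(a_j)$. The conditional expected reward is therefore at least $w$.

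Thus $R_j(x)\ge w+(v_k-w)\Pr[N_j(x)<k]$. Finally, $X_{(k)}\le x$ implies $N_j(x)<k$.

**Step 3: a bound on $G$.**

Let $\zeta_j$ be the largest solution of $v_kx-\gamma_jg(x)=u_j$. By Step 1 it exists and $\zeta_j\ge a_j$. It is at least the maximizer of $v_kx-\gamma_jg(x)$, so it is positive. We claim that
$$G(x)\le A(x)/A(\zeta_j)\qquad\text{for }a_j\le x<\zeta_j.\tag{4}$$

Assume $\zeta_j>a_j$, and put $D(x)=u_j+\gamma_jg(x)-wx$. Steps 1 and 2 and Lemma A.1(a) give
$$D(a_j)=0,\qquad D(\zeta_j)=(v_k-w)\zeta_j,\qquad D(x)\ge(v_k-w)\,xG(x)\quad(x\ge a_j).$$
If $w=v_k$, then $D$ would be strictly convex, nonnegative on $[a_j,\zeta_j]$ and zero at both ends. This is impossible, so $w<v_k$.

Let $\kappa=D(\zeta_j)/(\gamma_jg(\zeta_j))$. Since $u_j\le wa_j\le w\zeta_j$, we have $0<\kappa\le1$. Thus $D-\kappa\gamma_jg$ is convex. It is nonpositive at both ends of $[a_j,\zeta_j]$, and hence throughout. Therefore
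$$(v_k-w)\,xG(x)\le\kappa\gamma_jg(x)=(v_k-w)\,g(x)/A(\zeta_j).$$
This proves (4) for $x>0$. The case $x=0$ follows by right-continuity.

**Step 4: choice of $z$.**

Let $z$ be the largest of $a$ and the numbers $\zeta_j$ for $j\notin T$. Each such $j$ has $a_j\le a$, so (4) gives Part 2. If $k<n$, then $z>0$ by Step 3. If $k=n$, then $a>0$ by Lemma A.1(b), because $R_i\ge v_n>0$. Since $z\ge\zeta_j$,
$$u_j\ge v_kz-\gamma_jg(z)\qquad\text{for all }j\notin T.\tag{5}$$

For Part 3 it suffices to find $i\le k$ with $a_i\le a$ and $u_i\ge v_kz-\gamma_ig(z)$. Indeed, Lemma A.1(b) then gives
$$v_kz\le\gamma_i(g(z)+\psi(a_i))\le\gamma_k(g(z)+\psi(a)).$$

If $T\ne[k]$, any $i\in[k]\setminus T$ works, by (5). If $T=[k]$, choose $i\in T$ with $a_i=a$. There are two cases.

- Suppose that $z_j\le z$ for all $j\notin T$. Then $R_i(z)\ge v_k$, and Lemma A.1(a) gives the required inequality.
- Suppose that $z_j>z$ for some $j\notin T$. Since $\gamma_j\ge\gamma_i$, Lemma A.1(c) and (5) give $u_i\ge u_j+(\gamma_j-\gamma_i)g(z)\ge v_kz-\gamma_ig(z)$. ∎

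### A.3 Proof of Theorem 4.2

Take $a$ and $z$ from Theorem 4.1, and define
$$I=\int_a^zA(x)\,dx,\qquad e=z-\frac{I}{A(z)},\qquad \pi=\frac{g(z)+\psi(a)}z .$$
Integrating the tail of $X_{(k)}$ gives $\bar x_k\ge e$. Part 3 of that theorem gives $\pi\ge v_k/\gamma_k$.

**Convex marginal costs.** It suffices to prove $\pi(y-e)\le g(y)/2$. Since $g'$ is convex and increasing with $g'(0)=0$, there is a nonnegative measure $\nu$ on $[0,\infty)$ such that
$$g=\int g_t\,d\nu(t),\qquad g_t(x)=(x-t)_+^2/2 .$$
In particular, $A(x)/x$ is nondecreasing. With $L=(z^2-a^2)/(2z)$, this gives $I\le A(z)L$. Since $\pi=A(z)+\psi(a)/z$,
$$\pi(y-e)=\pi(y-z)+I+\frac{\psi(a)}z\cdot\frac I{A(z)}\le\pi(y-z)+I+\frac{\psi(a)L}z .$$
It therefore suffices to show that
$$\pi(y-z)+I+\psi(a)L/z\le g(y)/2.\tag{6}$$

For fixed $a,z,y$, both sides of (6) are linear in $g$. So we may assume $g=g_t$. If $t\ge z$, the left side vanishes. If $t<z$, put $b=\max\{a,t\}$ and $L'=(z^2-b^2)/(2z)$. Then
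$$\psi(a)=\frac{b^2-t^2}2,\qquad I=\int_b^zA\le A(z)L',\qquad \pi=z-L'-t\ge0 .$$
Also $\psi(a)L=\psi(a)L'$, because either $b=a$ or $\psi(a)=0$. The left side of (6) is thus at most
$$\pi(y-z+L')=\pi(y-t-\pi)\le(y-t)_+^2/4=g_t(y)/2 .$$

**Power costs.** Let $\tau=(a/z)^\beta\in[0,1]$. Then $e=z(\beta-1+\tau)/\beta$ and $\pi=z^{\beta-1}(1+(\beta-1)\tau)$. Hence
$$\frac e{\pi^\theta}=\frac{\beta-1+\tau}{\beta\,(1+(\beta-1)\tau)^\theta}.$$
The derivative in $\tau$ has the sign of $(2-\beta)(1-\tau)$. The minimum is therefore $1-1/\beta$, at $\tau=0$, when $\beta\le2$. It is $\beta^{-\theta}$, at $\tau=1$, when $\beta\ge2$. In both cases $e\ge\rho_\beta\pi^\theta$. ∎

## B Omitted Proofs in Sections 4.2–4.4

### B.1 Proof of Theorem 4.4

**The profit bound.** Fix a steady state. Put
$$\Pi_k=\max_{y\ge0}\,(V_ky-\gamma_kg(y)),\qquad \Delta=H(\mu)-\lambda\mu .$$
Concavity and $\lambda=H'(\mu)$ give
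$$H(t)\le\Delta+\lambda t\qquad\text{for all }t\ge0.\tag{7}$$
Hence $\Delta\ge H(0)\ge0$ and $\mathrm{OPT}\le\sum_k\Pi_k+\Delta$. Since $\alpha p_k^*-c_k=(1-s)V_k-\lambda\omega_k$,
$$W=(1-s)\sum_kV_k\bar x_k+\Delta .$$
Ranks with $V_k=0$ contribute nothing to either sum.

In Part 1, Theorem 4.2(1) and $2s\ge1$ give $V_k\bar x_k\ge\Pi_k$. In Part 2, we have $\Pi_k=(1-s)V_k(v_k/\gamma_k)^\theta$, so Theorem 4.2(2) gives $(1-s)V_k\bar x_k\ge\rho_\beta\Pi_k$. Summing over $k$ and using $\Delta\ge0$ proves both bounds.

**Existence.** We use Reny's theorem [16, Proposition 5.1 and Corollary 5.2]. A game with compact metric strategy spaces and bounded Borel payoffs has an MNE if the sum of payoffs is upper semicontinuous and the mixed extension is payoff secure. The latter means that at every mixed profile and for every $\varepsilon>0$, each player has a strategy that earns at least her current payoff minus $\varepsilon$ against all nearby profiles of the others.

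At every price, $v_1\ge p_1^*>0$. Theorem 4.2 therefore gives a constant $\mu_*>0$ such that $\mu\ge\mu_*$ in every MNE at every price. Put $\Lambda=H'(\mu_*)$. Choose $Z$ so that efforts of at least $Z/2$ give negative utility at all prices in $[0,\Lambda]$. Restrict efforts to $[0,Z]$, and add a player who chooses $\lambda\in[0,\Lambda]$ and receives
$$-\lambda\sum_k\omega_kx_{(k)}-\max_{0\le t\le Z}(H(t)-\lambda t).$$

This payoff is continuous, and so is the sum of all payoffs. At any mixed profile, a creator has a pure effort below $Z$ that earns at least her current payoff. Raising it slightly, to a point that is no rival's atom, loses arbitrarily little. At that point her expected payoff is weakly continuous in the others' strategies at the given profile. The game is therefore payoff secure and has an MNE.

Creators' payoffs are affine in $\lambda$, so they play an MNE of the original game at price $\mathbb E\lambda$. Thus $\mu\in[\mu_*,Z/2]$. The added player's expected payoff from $\lambda$ is at most $-H(\mu)$, with equality exactly when $\lambda=H'(\mu)$. This price lies in $[0,\Lambda]$, so she chooses it with probability one. ∎

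### B.2 Proof of Theorem 4.5

In both parts, $\mathrm{OPT}=C\gamma^{-\theta}$, where $\gamma=\gamma_1$, $C=\max_y(Vy-y^\beta)$ and $V=(1+\alpha)p_1^*+\alpha p_0$.

**Rent.** Let $U(\gamma)\ge0$ be the creator's utility, and let $S(\gamma)=\mathbb EX^\beta$. One type can imitate another, so $U(\gamma)\ge U(\gamma')+(\gamma'-\gamma)S(\gamma')$. Thus $U$ is convex with subgradient $-S$, and $U(\gamma)\ge\int_\gamma^\Gamma S$ for $\Gamma\ge\gamma$. Profit is surplus minus utility, so Jensen's inequality gives
$$\rho\,C\gamma^{-\theta}\le VS(\gamma)^{1/\beta}-\gamma S(\gamma)-\int_\gamma^\Gamma S(t)\,dt .$$
Multiply by $\gamma^{\theta-1}$, integrate over $[\gamma_0,\Gamma]$, and exchange the order of integration. With $\eta(\gamma)=\beta-(\beta-1)(\gamma_0/\gamma)^\theta$, we obtain
$$\rho\,C\ln\frac\Gamma{\gamma_0}\le\int_{\gamma_0}^\Gamma\gamma^{\theta-1}\big(VS^{1/\beta}-\gamma\eta S\big)\,d\gamma\le C\int_{\gamma_0}^\Gamma\eta(\gamma)^{-\theta}\,\frac{d\gamma}\gamma .$$
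Since $\eta(\gamma)\to\beta$, letting $\Gamma\to\infty$ gives $\rho\le\beta^{-\theta}$.

**Duplication.** Let $Q$ be the common quantile function of effort. Profit is at most the surplus, which is at most
$$n\int_0^1\big(Vt^{n-1}Q(t)-\gamma Q(t)^\beta\big)dt\le n\,\mathrm{OPT}\int_0^1t^{(n-1)\beta\theta}\,dt=\frac{n(\beta-1)}{n\beta-1}\,\mathrm{OPT}.\qquad∎$$

### B.3 Proof of Theorem 4.6

Fix a rank-based mechanism and an MNE, and put $\xi_k=(v_k/(\beta\gamma_k))^\theta$. We show by induction on $k$ that each creator $i<k$ plays $\xi_i$, while each creator $j\ge k$ has effort at most $(v_k/\gamma_j)^\theta$. For $k=1$, this follows from $u_j\ge0$.

Assume the claim for $k$. If $v_k=0$, all remaining creators play $0=\xi_j$, and we are done. Otherwise, the spacing of the costs gives $(v_k/\gamma_j)^\theta<\xi_k$ for $j>k$, and $(v_k/\gamma_k)^\theta<\xi_i$ for $i<k$. So creator $k$ ranks no better than $k$ on her support, and exactly $k$ at $\xi_k$. Since $\xi_k$ uniquely maximizes $v_kx-\gamma_kx^\beta$, she plays $\xi_k$. Each $j>k$ then ranks no better than $k+1$, and $u_j\ge0$ completes the induction.

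Thus the equilibrium is $\xi$, and $v_k\xi_k=\beta\gamma_k\xi_k^\beta$. Take $V$ and $\Delta$ from a steady state of $\mathrm{PS}(1/\beta)$. By (1) and (7),
$$W=(1+\alpha)\,p\cdot\xi+H(\omega\cdot\xi)-\beta\sum_k\gamma_k\xi_k^\beta\le\sum_k\big(V_k\xi_k-\beta\gamma_k\xi_k^\beta\big)+\Delta .$$
The right side is uniquely maximized at $\xi_k^*=(V_k/(\beta^2\gamma_k))^\theta$. This is the steady-state effort vector, and equality holds for that mechanism. Hence $\mathrm{PS}(1/\beta)$ is optimal.

Any optimal mechanism has $\xi=\xi^*$, so $v=V/\beta$ and $p\cdot\xi^*=p^*\cdot\xi^*$. The positive entries of $\xi^*$ strictly decrease. Summation by parts and (1) then give $p_k=p_k^*$ wherever $\xi_k^*>0$. Elsewhere $v_k=V_k=0$, so $p_k=p_k^*=0$. This proves uniqueness.

If $h(\mu)=\mu$, the maximum equals $\mathrm{OPT}$ with each $\gamma_k$ replaced by $\beta\gamma_k$, which is $\beta^{-\theta}\,\mathrm{OPT}$. ∎

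### B.4 Proof of Proposition 4.7

Write $\gamma=\gamma_1$ and $c=c_1$. Since $p_1\le1$, all efforts are at most $(1+c)/\gamma$. Since $p_0+\sum_kp_k<2$, revenue is at most $2\alpha(1+c)/\gamma$. Theorem 4.2 gives $\bar x_k\ge c/(2\gamma)$ for $k\le K$. Therefore
$$W\le\frac{2\alpha(1+c)-Kc^2/2}\gamma\le\frac{2\alpha+2\alpha^2/K}\gamma .$$
The equal split earns at least $\mathrm{OPT}/2\ge V_1^2/(8\gamma)\ge\alpha^2/(32\gamma)$, which gives the stated ratio. Its compensation is
$$c_k=\tfrac12\big((\alpha-1)p_k^*+\alpha/(2n)\big)\le\alpha p_k^*.\qquad∎$$

**Both two-type regimes occur.** Take $n_H\ge2$ creators with cost $\gamma_H$ and the rest with cost $\gamma_L>\gamma_H$. Fix positive, strictly decreasing rewards $v$, such as $p^*$ or the equal-split rewards. Let $\delta>0$ be the smallest gap between rewards.

High-ability efforts are at least $v_n/(2\gamma_H)$, by Lemma A.1(b). Low-ability efforts are at most $v_1/\gamma_L$. So the supports are separated when $\gamma_L$ is large.

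Now suppose that every high-ability support lies weakly above every low-ability support. Let $j$ be a low-ability creator, so $z_j\ge v_n/(2\gamma_L)$. By Lemma A.1(d), at most one creator has an atom at $z_j$. Some high-ability creator $i$ therefore exceeds $z_j$ almost surely, and $R_i(z_j)\ge R_j(z_j)+\delta$. Parts (a) and (c) of the lemma give
$$\frac{\delta v_n}{2\gamma_L}\le u_i-u_j\le(\gamma_L-\gamma_H)\Big(\frac{v_1}{\gamma_H}\Big)^2 .$$
This fails when $\gamma_L$ is close to $\gamma_H$, so the supports then overlap.

Multiplying all costs by a large constant changes none of these conclusions. It makes effort $1$ unprofitable, as [1] requires, under every mechanism that earns nonnegative profit. Indeed, the profit bound above with $K=1$ bounds $c_1$ for such mechanisms independently of the costs.

### B.5 Proof of Proposition 4.8

Fix $k$ with $v_k>0$. Write $X=X_{(k)}$, let $G$ be its distribution function, and let $\gamma_{(k)}$ be the $k$-th smallest cost. Define $R_i$ as before, averaging over the rivals' costs as well. By independence, it does not depend on $\gamma_i$.

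As in Lemma A.1, almost surely $X_i$ maximizes $xR_i(x)-\gamma_ig(x)$ and $R_i(X_i)\le\gamma_ig'(X_i)$. Hence, for $z\ge X_i$,
$$zv_kG(z)\le zR_i(z)\le\gamma_i(g(z)+\psi(X_i))\le\gamma_i\,zg'(z).$$
One of the $k$ lowest-cost creators has $X_i\le X$. So $v_kG(z)\le\gamma_{(k)}g'(z)$ for all positive $z\ge X$.

The function $\sigma=(g')^{-1}$ is concave, with $\sigma(0)=0$. Therefore $Y=\sigma(v_k/\gamma_{(k)})$ satisfies $YG(z)\le z$ for these $z$. Define
$$\varphi(x)=\inf\{z/G(z):z\ge x,\ z>0\}.$$
Then $\varphi$ is nondecreasing, $Y\le\varphi(X)$, and $\varphi(X)G(X)\le X$. Chebyshev's association inequality and $\mathbb EG(X)\ge1/2$ give
$$\mathbb EX\ge\mathbb E\varphi(X)\cdot\mathbb EG(X)\ge\mathbb EY/2 .$$
Concavity of $\sigma$ also gives
$$\max_y\big(2v_ky-\gamma_{(k)}g(y)\big)=\int_0^{2v_k}\sigma(t/\gamma_{(k)})\,dt\le2v_kY .$$
Summing over $k$ and taking expectations yields $\mathbb E[\mathrm{OPT}]\le4\sum_kv_k\bar x_k=4W$. ∎
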